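# A LOCALIZATION PRINCIPLE FOR THE EXPONENT OF THE DUALITY GAP OF EXPONENTIAL-TYPE MERIT FUNCTIONS ON COMPACT SUBANALYTIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The localization principle derives global saddle points of a merit function from local ones, provided the function is penalty-like. Exponential and log-sum-exp augmented Lagrangians often lack this property. We prove a quantitative localization principle that does not require it. For merit functions of exponential type with subanalytic data on a compact set, we find the exact exponential decay rate of the duality gap, taken over multipliers whose norm is polynomially bounded in the penalty parameter. The rate is a max-min of local indices of arcs of multipliers, and constant arcs give back the criterion for a global saddle point. No constraint qualification or second order condition is needed. For semialgebraic data with algebraic coefficients, the rate is an algebraic number or infinity. We also evaluate the rate in closed form for the exponential Lagrangian and for constrained minimax problems, under additional assumptions on local saddle points and on the local minima of a relaxed problem.

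**Keywords.** Augmented Lagrangian; Localization principle; Duality gap; Subanalytic function; Minimax problem.

## 1. INTRODUCTION

The augmented dual of a nonconvex problem attains the primal optimal value when the augmented Lagrangian has a global saddle point. Conditions for the existence of such points are known for many Lagrangians [1, 2, 3]. Dolgopolik [4, 5] traced results of this kind to a single statement, the *localization principle*, and in [6] extended it to merit functions that are nonlinear in the objective. Under some structural assumptions, [6, Theorem 4.1] says that a global saddle point exists if and only if some multiplier has two properties. It must form a local saddle point with every optimal solution. It must also make the merit function *penalty-like*, meaning that suitable global minimizers approach the solution set as the penalty parameter $c$ grows. Later papers treat infinite dimensional duality theory [7] and the localization principle for well-posed infinite dimensional problems [8].

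The second property is a serious restriction for the exponential Lagrangian [9] and its relatives, because they ignore every constraint whose multiplier is zero; see [6, Lemma 5.6 and Remark 5.5]. When it fails, the principle gives no estimate of the duality gap $\gamma(c)$. Convergence of duality gaps of nonlinear Lagrangians to zero was studied in [10, 11], and exponential error estimates are known for the exponential penalty path in linear programming [12]. To our knowledge, no formula for the exponential rate of $\gamma(c)$ in the nonconvex case has been published.

Our goal is to show that this rate obeys a localization principle of its own. We replace the single multiplier of [6] by an arc of multipliers $\lambda(\cdot)$. To each point $y$ we attach an index $\iota(y,\lambda(\cdot))$, defined by estimates near $y$ at fixed values of the penalty parameter. For merit functions of exponential type on a compact subanalytic set $A$, we prove that
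$$
\lim_{c\to+\infty}\Big(-\frac1c\ln\gamma(c)\Big)=\sup_{\lambda(\cdot)}\ \inf_{y\in A}\ \iota(y,\lambda(\cdot)).
$$
Here the gap is taken over multipliers of norm at most $c^3$. In our applications this restriction is inactive under a Slater-type condition. The merit function need not be penalty-like, and local saddle points need not exist. The existence of a global saddle point is the extreme case in which both sides are infinite. We also prove that a finite limit is an algebraic number if the data are semialgebraic with algebraic coefficients. Compactness and subanalyticity are not assumed in [6]. We show that the formula fails without subanalyticity.

Subanalytic geometry has long been used in exact penalization [13]. Our main tool is the preparation theorem [15, 16, 17]. Describing semialgebraic sets by the orders of their arcs is an idea from real tropical geometry [18, 19], and our use of quantifier elimination in valued fields is modelled on [19].

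Section 2 collects definitions and two lemmas on subanalytic functions. Section 3 introduces merit functions of exponential type and local indices. The main theorems are proved in Section 4 and applied to two augmented Lagrangians in Section 5.

## 2. PRELIMINARIES

For $M,A\subseteq\mathbb R^d$, consider the problem
$$
\min f(x)\quad\text{subject to}\quad x\in M,\quad x\in A.\tag{$\mathcal P$}
$$
Its feasible set is $\Omega=M\cap A$. We assume that the set $\Omega_*$ of optimal solutions is nonempty and that the optimal value $f_*$ is finite.

A *merit function* is a map $F\colon A\times\Lambda\times(0,+\infty)\to\mathbb R\cup\{+\infty\}$, where $\Lambda\neq\emptyset$ is a set of multipliers. Throughout, $F(x,\lambda,c)$ is nondecreasing in $c$, and $F(x,\lambda,c)\le f(x)$ for $x\in\Omega$. Hence $\Theta(\lambda,c):=\inf_{x\in A}F(x,\lambda,c)\le f_*$. Neighbourhoods and interiors are taken relative to $A$, and $a_+=\max\{a,0\}$.

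**Definition 2.1.** A multiplier $\lambda$ is *exact at* $y\in A$ if $F(\cdot,\lambda,c)\ge f_*$ in a neighbourhood of $y$ for some $c$. We write $\Lambda_{loc}$ for the set of multipliers that are exact at every point of $\Omega_*$. We write $\Lambda_{gl}$ for the set of multipliers with $\Theta(\lambda,c)=f_*$ for some $c$.

For the usual augmented Lagrangians,
$$
\sup_{\lambda\in\Lambda}F(x,\lambda,c)=\begin{cases}f(x),&x\in\Omega,\\+\infty,&x\in A\setminus\Omega.\end{cases}\tag{2.1}
$$
In that case the global saddle points in the sense of [6] are the pairs in $\Omega_*\times\Lambda_{gl}$, and global minimax exactness means that $\Lambda_{gl}\neq\emptyset$. Likewise, for $x_*\in\Omega_*$ the pair $(x_*,\lambda)$ is a local saddle point if and only if $\lambda$ is exact at $x_*$.

"Subanalytic" always means globally subanalytic. This class contains the semialgebraic functions and the restrictions of real analytic functions to compact boxes. We use the following facts.

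**(S1)** The class is stable under first order definitions, in particular under suprema and infima. It admits cell decomposition, and a subanalytic family of nonempty sets has a subanalytic selection [14].

**(S2)** A subanalytic function $\varphi$ on $(0,t_0)$ either vanishes near $0$ or satisfies $\varphi(t)=at^r(1+o(1))$ as $t\to0$, with $a\ne0$ and $r\in\mathbb Q$. We put $\operatorname{ord}\varphi=+\infty$ or $\operatorname{ord}\varphi=r$, respectively. The same alternative holds at infinity [14].

**(S3)** (Preparation theorem [15, 16, 17].) Let $\varphi\colon\mathbb R^l\times\mathbb R\to[0,+\infty)$ be subanalytic. Then $\mathbb R^l\times\mathbb R$ can be partitioned into finitely many cells with the following property. For each cell there are $\chi\in\mathbb Q$ and subanalytic functions $\alpha\ge0$ and $\zeta$ such that
$$
\tfrac12\alpha(p)|s-\zeta(p)|^{\chi}\le\varphi(p,s)\le2\alpha(p)|s-\zeta(p)|^{\chi}
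$$
at all points of the cell with $s\neq\zeta(p)$. The nonempty fibres of a cell over points $p$ are singletons or open intervals.

The first lemma is a sequential form of a finiteness phenomenon familiar from the valuation theory of o-minimal structures (cf. [20]).

**Lemma 2.1.** *For $\varphi$ as in* (S3) *there is $N_0$ with the following property. Every sequence $\{p_n\}\subset\mathbb R^l$ has a subsequence, and a set $T\subset\mathbb R$ of at most $N_0$ points, such that $\varphi(p_n,s)=O(\varphi(p_n,s'))$ along the subsequence whenever $s<s'$ and $[s,s']\cap T=\emptyset$.*

*Proof.* For each cell that has a nonempty fibre over $p_n$, list the endpoints of the fibre and the number $\zeta(p_n)$. The list has at most $N_0$ entries, where $N_0$ is three times the number of cells. Pass to a subsequence on which the same cells occur and every entry converges in $[-\infty,+\infty]$. Let $T$ be the set of finite limits.

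If $[s,s']\cap T=\emptyset$, then for some $\delta>0$ and all large $n$ every entry is at distance at least $\delta$ from $[s,s']$. So $\{p_n\}\times[s,s']$ lies in one cell. The numbers $|s-\zeta(p_n)|$ and $|s'-\zeta(p_n)|$ differ by a factor of at most $1+(s'-s)/\delta$, and (S3) gives the claim. $\square$

**Lemma 2.2.** *Let a subanalytic set $E\subseteq(0,+\infty)^2$ contain points $(b_n,t_n)$ with $b_n\to+\infty$ and $\ln(1/t_n)/\ln b_n\to+\infty$. Then $\{b\}\times(0,t_0)\subseteq E$ for some $b,t_0>0$.*

*Proof.* Decompose $E$ into cells. One cell contains infinitely many of the points, so it lies over an unbounded interval. It is either a graph $t=\xi(b)>0$ or a band $\xi(b)<t<\xi'(b)$ with $\xi\ge0$. In both cases $0\le\xi(b_n)\le t_n$ along a subsequence. Since $t_n$ decays faster than every power of $b_n$, (S2) gives $\xi(b)=0$ for large $b$. Thus the cell is a band, and every large $b$ is as required. $\square$

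## 3. MERIT FUNCTIONS OF EXPONENTIAL TYPE AND ARCS OF MULTIPLIERS

We first record what the compactness argument of [6] yields when $F$ is not assumed to be penalty-like. Put
$$
Z(\lambda)=\Big\{y\in A\ \Big|\ \sup_{c>0}F(y,\lambda,c)\le f_*\Big\}.
$$

**Proposition 3.1.** *Let $A$ be closed and $F(\cdot,\lambda,c)$ be lower semicontinuous for all $c$. Then $\lambda\in\Lambda_{gl}$ if and only if $\lambda$ is exact at every point of $Z(\lambda)$ and the set $\{x\in A\mid F(x,\lambda,c_0)<f_*\}$ is bounded for some $c_0$.*

*Proof.* Necessity is clear. Suppose that both conditions hold but $\lambda\notin\Lambda_{gl}$. Choose $x_n\in A$ with $F(x_n,\lambda,n)<f_*$. This sequence is bounded, so it has a cluster point $y\in A$. Monotonicity in $c$ and lower semicontinuity give $y\in Z(\lambda)$. Exactness at $y$ now contradicts the choice of $x_n$. $\square$

In [6, Theorems 5.1 and 5.2] one has $Z(\lambda)=\Omega_*$. For exponential Lagrangians, $Z(\lambda)$ can contain other points, and these can create a duality gap. To measure it we need more structure.

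In the rest of this section and in Section 4, $A$ is compact and subanalytic, and $\Lambda$ is a closed subanalytic subset of a Euclidean space.

**Definition 3.1.** The merit function $F$ is *of exponential type* if there exist a constant $C\ge1$ and continuous subanalytic functions
$$
L\colon A\times\Lambda\times(0,+\infty)\to\mathbb R,\qquad g_j\colon A\to\mathbb R,\qquad \mu_j\colon\Lambda\to[0,+\infty),\qquad j\in J=\{1,\dots,m\},
$$
such that $L$ is nondecreasing in its last argument and, for all $x$, $\lambda$ and $c\ge C$,
$$
L(x,\lambda,c/C)+c^{-C}P(x,\lambda,c)\le F(x,\lambda,c)\le L(x,\lambda,Cc)+c^{C}P(x,\lambda,c),\tag{3.1}
$$
where
$$
P(x,\lambda,c)=\sum_{j\colon g_j(x)>1/c}\mu_j(\lambda)e^{cg_j(x)}.
$$

Neither concavity in $\lambda$ nor linearity in $f$ is required. Every continuous subanalytic merit function is of exponential type with $m=0$. We write $J(y)=\{j\mid g_j(y)>0\}$ and fix a common upper bound $\bar g\ge0$ for the functions $g_j$.

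For large $c$, the *duality gap* is
$$
\gamma(c)=f_*-\sup\{\Theta(\lambda,c)\mid\lambda\in\Lambda,\ \|\lambda\|\le c^3\}.\tag{3.2}
$$
It is finite, nonnegative and nonincreasing. The proofs in Section 4 work with any positive power of $c$ in place of $c^3$.

**Definition 3.2.** An *arc of multipliers* is a bounded subanalytic map $\lambda\colon(0,t_0)\to\Lambda$. For such an arc put
$$
v_j=\operatorname{ord}\mu_j(\lambda(t))\in[0,+\infty].
$$
A number $r\ge0$ is *admissible at* $y\in A$ if there exist a neighbourhood $U$ of $y$ and $b,K>0$ such that
$$
F(x,\lambda(t),b)\ge f_*-Kt^r\quad\text{for all }x\in U\text{ and all small }t>0.\tag{3.3}
$$
Let $\omega(y)$ be the supremum of the admissible numbers. The *local index* of the arc at $y$ is
$$
\iota(y,\lambda(\cdot))=\begin{cases}+\infty,&\omega(y)\ge1,\\[1mm]\displaystyle\max_{j\in J(y)}\frac{g_j(y)}{(v_j-\omega(y))_+},&\omega(y)<1.\end{cases}
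$$
Here $a/0=+\infty$ and $a/(+\infty)=0$ for $a>0$, and $\max\emptyset=0$.

By (3.1), the number $r=0$ is always admissible. Note that the penalty parameter in (3.3) does not depend on $t$. For $0<k<+\infty$,
$$
\iota(y,\lambda(\cdot))>k\iff\omega(y)\ge1\ \text{ or }\ g_j(y)>k\,(v_j-\omega(y))_+\text{ for some }j.\tag{3.4}
$$

For a constant arc $\lambda(t)\equiv\lambda_*$, the numbers $v_j$ and $\omega(y)$ equal $0$ or $+\infty$. Its index is $+\infty$ if $\lambda_*$ is exact at $y$ or if $\mu_j(\lambda_*)g_j(y)>0$ for some $j$. Otherwise its index is $0$. Thus only nonconstant arcs can detect finite positive rates.

## 4. LOCALIZATION PRINCIPLE

In this section $F$ is of exponential type. We first pass from local indices to a global estimate.

**Lemma 4.1.** *Let $k>0$, and let an arc satisfy $\iota(y,\lambda(\cdot))>k$ for all $y\in A$. Then for every $r\in(0,1)$ and all large $c$,*
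$$
\gamma(c)\le f_*-\Theta\big(\lambda(e^{-kc}),c\big)=O(e^{-rkc}).
$$

*Proof.* The inequality holds because the arc is bounded. Put $t=e^{-kc}$. By compactness, it suffices to find for each $y\in A$ a neighbourhood on which $F(\cdot,\lambda(t),c)\ge f_*-O(t^r)$ uniformly. If $\omega(y)\ge1$, this follows from (3.3) and monotonicity in $c$.

Let $\omega(y)<1$. By (3.4), there are $i\in J(y)$ and an admissible $r_0$ with $g_i(y)>k(v_i-r_0)$. Take $U$, $K$ and $b\ge C$ as in (3.3) for $r_0$. Shrink $U$ so that, for some $\delta>0$, the following hold on $U$:
$$
g_j\le1/b\quad(j\notin J(y)),\qquad g_j\ge\delta\quad(j\in J(y)),\qquad g_i\ge k(v_i-r_0)+\delta.
$$
For large $c$, uniformly in $x\in U$ and $\lambda\in\Lambda$, we then have
$$
b^CP(x,\lambda,b)\le b^Ce^{b\bar g}\sum_{j\in J(y)}\mu_j(\lambda)\le\tfrac12c^{-C}P(x,\lambda,c).
$$
For $c\ge C^2b$, the upper bound in (3.1) gives $L(x,\lambda,c/C)\ge F(x,\lambda,b)-b^CP(x,\lambda,b)$. Inserting this into the lower bound in (3.1), we obtain, for some $K'>0$,
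$$
F(x,\lambda(t),c)\ge F(x,\lambda(t),b)+\tfrac12c^{-C}\mu_i(\lambda(t))e^{cg_i(x)}\ge f_*+t^{r_0}\big(K'c^{-C}e^{c\delta}-K\big).
$$
The right-hand side exceeds $f_*$ for large $c$. $\square$

For the converse we must build an arc from an arbitrary sequence of nearly optimal multipliers. The terms $e^{cg_j(x)}=t^{-g_j(x)/k}$ involve a continuum of exponents and are not subanalytic. Rounding these exponents to a grid is not enough, because the rounding error dominates wherever $g_j$ is small and positive. Lemma 2.1 will show that only finitely many exponents matter.

For $p=(a,\sigma,b)\in\mathbb R^m\times(0,+\infty)^2$ and $s\in\mathbb R$, put
$$
\rho_p(x)=\min\big(\{1\}\cup\{a_j-\sigma g_j(x)\mid g_j(x)>1/b\}\big),\qquad X(p,s)=\{x\in A\mid\rho_p(x)\ge s\},
$$
$$
D(\lambda,p,s)=\sup_{x\in X(p,s)}\big(f_*-L(x,\lambda,b)\big)_+,
$$
with $\sup\emptyset=0$. The function $D$ is finite and subanalytic, and we extend it by zero outside its domain. It is nonincreasing in $b>0$, since $L$ grows and $X(p,s)$ shrinks as $b$ increases.

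**Definition 4.1.** A *certificate of level $k>0$ and length $N$* consists of an arc $\lambda(\cdot)$, a vector $p$, a set $I\subseteq J$, real numbers $s_1,\dots,s_N$, and rational numbers $\beta_1,\dots,\beta_N$ and $\bar v_j$ ($j\in I$), such that

(1) $\operatorname{ord}D(\lambda(t),p,s_i)\ge\beta_i$ for all $i$, and $v_j\le\bar v_j$ for all $j\in I$;

(2) for each $y\in A$ there is $i$ with $y\in\operatorname{int}X(p,s_i)$ such that either $\beta_i\ge1$ or $g_j(y)>k(\bar v_j-\beta_i)_+$ for some $j\in I$.

By condition (1) and the lower bound in (3.1), $\omega(y)\ge\beta_i$ on $\operatorname{int}X(p,s_i)$. So, by (3.4), the arc of a certificate of level $k$ has index greater than $k$ at every point.

**Lemma 4.2.** *There is $N_*$ with the following property. If $k_0>0$ and $\gamma(c_n)<e^{-k_0c_n}$ for some sequence $c_n\to+\infty$, then for each $k\in(0,k_0)$ there is a certificate of level $k$ and length at most $N_*$.*

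*Proof.* Put $\sigma=1/k_0$ and $t_n=e^{-k_0c_n}$. Choose $\lambda_n\in\Lambda$ with $\|\lambda_n\|\le c_n^3$ and $\Theta(\lambda_n,c_n)\ge f_*-t_n$.

*Step 1: a first estimate.* By (S1) and (S2), the maximum of $\mu_j$ over $\|\lambda\|\le c^3$ grows at most polynomially in $c$. After passing to a subsequence, the limits
$$
a_j=\lim_{n\to\infty}\frac{\ln\mu_j(\lambda_n)}{\ln t_n}
$$
therefore exist in $[0,+\infty]$. Let $I=\{j\mid a_j<+\infty\}$. For $j\notin I$, redefine $a_j=2+\sigma\bar g$. Then $\mu_j(\lambda_n)\le t_n^{a_j-o(1)}$ for all $j$.

Put $p_n=(a,\sigma,Cc_n)$. If $x\in X(p_n,s)$, then $s\le1$, and every term of $P(x,\lambda_n,c_n)$ is at most
$$
t_n^{a_j-\sigma g_j(x)-o(1)}\le t_n^{s-o(1)},
$$
uniformly in $x$. By (3.1), $f_*-L(x,\lambda_n,Cc_n)\le t_n+c_n^CP(x,\lambda_n,c_n)$. Hence
$$
D(\lambda_n,p_n,s)\le t_n^{s-o(1)}\qquad\text{for every }s\in\mathbb R.\tag{4.1}
$$

*Step 2: finitely many exponents.* Apply Lemma 2.1 to $D$ and the parameters $(\lambda_n,p_n)$. Pass to the resulting subsequence, and let $T$ be the resulting set. Let $r_0<r_1<\dots<r_N$ be the elements of
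$$
T\cup\{a_j\mid j\in I\}\cup\{1,\,-1-\sigma\bar g\}.
$$
Then $N\le N_*:=N_0+m+1$, where $N_0$ depends only on $D$. For $r_{i-1}<s<s'<r_i$, Lemma 2.1 and (4.1) give $D(\lambda_n,p_n,s)\le t_n^{s'-o(1)}$. Letting $s'\to r_i$, we improve (4.1) to
$$
D(\lambda_n,p_n,s)\le t_n^{r_i-o(1)}\qquad\text{for every }s\in(r_{i-1},r_i).\tag{4.2}
$$

*Step 3: construction of the arc.* Let $\Delta=\min_i(r_i-r_{i-1})$. Choose $\eta>0$ with
$$
4\eta<\min\{1,\Delta\},\qquad 2\eta(k_0+k)\le(k_0-k)\Delta.\tag{4.3}
$$
For $1\le i\le N$ put $s_i=r_{i-1}+\eta$. Choose rationals $r_i^-\le r_i\le r_i^+$ with $r_i^+-r_i^-<\eta$, taking $r_i^\pm=1$ if $r_i=1$. For $j\in I$, define $i(j)\ge1$ by $a_j=r_{i(j)}$.

Let $E$ be the set of pairs $(b,t)\in(0,+\infty)\times(0,1)$ for which some $\lambda\in\Lambda$ and $z\in\mathbb R^N$ satisfy
$$
\|\lambda\|\le b,\qquad t^{r_i^+}\le z_i\le t^{r_i^-},\qquad D(\lambda,(a,\sigma,b),s_i)\le bz_i,\qquad z_{i(j)}\le b\mu_j(\lambda)\tag{4.4}
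$$
for all $i$ and all $j\in I$. This set is subanalytic. Let $b_n$ be the largest of the numbers
$$
Cc_n,\qquad c_n^3,\qquad D(\lambda_n,p_n,s_i)\,t_n^{-r_i}\quad(1\le i\le N),\qquad t_n^{a_j}/\mu_j(\lambda_n)\quad(j\in I).
$$
By (4.2) and the definition of $a_j$, we have $b_n=t_n^{-o(1)}$. Since $D$ is nonincreasing in $b$, the choice $\lambda=\lambda_n$, $z_i=t_n^{r_i}$ shows that $(b_n,t_n)\in E$ for large $n$.

By Lemma 2.2 and (S1), there are a fixed $b$, an arc $\lambda(t)$ and subanalytic functions $z_i(t)$ that satisfy (4.4) for all small $t$. Put
$$
p=(a,\sigma,b),\qquad\beta_i=\operatorname{ord}z_i,\qquad\bar v_j=\beta_{i(j)}.
$$
Condition (1) of Definition 4.1 follows from (4.4). Moreover, $|\beta_i-r_i|<\eta$, so $\beta_1<\dots<\beta_N$. Also $\beta_i=1$ if $r_i=1$.

*Step 4: condition* (2). Fix $y\in A$ and put
$$
\rho=\min\big(\{1\}\cup\{a_j-\sigma g_j(y)\mid j\in J(y)\}\big),\qquad\text{so that}\quad r_0+1\le\rho\le1.
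$$
For $x$ close to $y$, the inequality $g_j(x)>1/b$ forces $j\in J(y)$. Hence $\rho_p(x)\ge\rho-\eta$ near $y$.

Let $i\in\{1,\dots,N\}$ be the largest index with $r_{i-1}+2\eta\le\rho$. Then $y\in\operatorname{int}X(p,s_i)$. We have $\rho<r_i+2\eta$, by maximality if $i<N$ and because $r_N\ge1$ if $i=N$. Also $r_i\le1$, since $r_{i-1}<1$ and $1$ is one of the numbers $r_0,\dots,r_N$. If $r_i=1$, then $\beta_i=1$ and we are done.

Otherwise $\rho<1-\Delta+2\eta<1$. So $\rho=a_j-\sigma g_j(y)$ for some $j\in J(y)$, and necessarily $j\in I$. If $a_j\le r_i$, then $\bar v_j\le\beta_i$, and the required inequality is just $g_j(y)>0$. If $a_j>r_i$, then $u=a_j-r_i\ge\Delta$, and (4.3) gives
$$
g_j(y)=k_0(a_j-\rho)>k_0(u-2\eta)\ge k(u+2\eta)\ge k(\bar v_j-\beta_i)_+.\qquad\square
$$

**Theorem 4.1** (Localization principle for the duality gap). *Let $A$ be compact and subanalytic, $\Lambda$ be closed and subanalytic, and $F$ be of exponential type. Let $\gamma$ be defined by* (3.2), *and put $\ln0=-\infty$. Then the following limit exists in $[0,+\infty]$, and*
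$$
\kappa:=\lim_{c\to+\infty}\Big(-\frac1c\ln\gamma(c)\Big)=\sup_{\lambda(\cdot)}\ \inf_{y\in A}\ \iota(y,\lambda(\cdot)),\tag{4.5}
$$
*where the supremum is over all arcs of multipliers.*

*Proof.* Denote the right-hand side by $\kappa_0$. The lower limit of $-c^{-1}\ln\gamma(c)$ is nonnegative because $\gamma$ is nonincreasing. By Lemma 4.1, it is at least $\kappa_0$.

Suppose that the upper limit exceeds some $k_0>0$. By Lemma 4.2, for each $k\in(0,k_0)$ there is an arc whose indices all exceed $k$. Thus $\kappa_0\ge k_0$, and the upper limit is at most $\kappa_0$. $\square$

The existence of a global saddle point is the extreme case of (4.5).

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, the following are equivalent:*

(1) $\Lambda_{gl}\ne\emptyset$;

(2) *some constant arc has infinite index at every point of $A$;*

(3) $\kappa=+\infty$.

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Theorem 4.1. Assume (3), and put
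$$
L^+(x,\lambda,b)=L(x,\lambda,b)+b\sum_{j\colon g_j(x)>1/b}\mu_j(\lambda).
$$
By (3.1), for any fixed $b$ and all large $c$,
$$
L^+(\cdot,\cdot,b)\le F(\cdot,\cdot,c)\le L^+(\cdot,\cdot,e^{(\bar g+1)c}).
$$
Let $E$ be the subanalytic set of pairs $(b,t)\in(0,+\infty)^2$ such that $L^+(\cdot,\lambda,b)\ge f_*-t$ on $A$ for some $\lambda\in\Lambda$ with $\|\lambda\|\le b$. It contains $(e^{(\bar g+1)c},\gamma(c)+e^{-c^2})$ for large $c$. By Lemma 2.2, it contains a segment $\{b\}\times(0,t_0)$. A cluster point $\lambda_*$ of the corresponding multipliers as $t\to0$ satisfies $L^+(\cdot,\lambda_*,b)\ge f_*$. Hence $\lambda_*\in\Lambda_{gl}$. $\square$

The uniform bound on the length of certificates has an arithmetic consequence.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, suppose that $A$, $\Lambda$, $L$, $g_j$ and $\mu_j$ are semialgebraic with real algebraic coefficients, and that $f_*$ is algebraic. Then $\kappa$ is a real algebraic number or $+\infty$.*

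*Proof.* Let $\mathcal K$ be the set of levels of certificates of length at most $N_*$. By Lemma 4.2 and Theorem 4.1, $(0,\kappa)\subseteq\mathcal K\subseteq(0,\kappa]$. So it suffices to show that $\mathcal K$ is semialgebraic over $\mathbb Q$. There are finitely many choices of $N$ and $I$, and we fix one. Write $\pi=(p,s_1,\dots,s_N)$, and let $u$ be the vector formed by the $\beta_i$ and $\bar v_j$.

The germs at $0+$ of subanalytic functions form a real closed field $R$ with the nontrivial convex valuation $\operatorname{ord}$. A tuple of germs satisfies a semialgebraic condition in $R$ if and only if its values do for all small $t$. Real algebraic numbers are definable without parameters. Hence the existence of an arc satisfying condition (1) of Definition 4.1 is a first order statement in $R$ about $\pi$ and $t^u=(t^{u_1},t^{u_2},\dots)$. Its language is that of ordered rings with the relation $\operatorname{ord}\varphi\le\operatorname{ord}\varphi'$.

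Real closed fields with a nontrivial convex valuation admit quantifier elimination in this language [21]. So the statement is equivalent to a fixed Boolean combination of conditions
$$
Q(\pi,t^u)>0,\qquad\operatorname{ord}Q(\pi,t^u)\le\operatorname{ord}Q'(\pi,t^u),
$$
where $Q$ and $Q'$ are polynomials with integer coefficients. Write $Q(\pi,t^u)=\sum_{\mathbf i}Q_{\mathbf i}(\pi)t^{\langle\mathbf i,u\rangle}$. The truth of these conditions is determined by the signs of the forms $\langle\mathbf i-\mathbf i',u\rangle$ and the signs of all sums of distinct coefficients $Q_{\mathbf i}(\pi)$.

Therefore condition (1) can be satisfied for a pair $(\pi,u)$ with rational $u$ if and only if the pair belongs to a finite union $\bigcup_l S_l\times V_l$. Here $S_l$ is semialgebraic over $\mathbb Q$, and $V_l$ is given by rational linear equations and strict inequalities. After subdivision, the signs of all $\beta_i-1$ are constant on each $V_l$.

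Condition (2) of Definition 4.1 makes sense for real $u$, and it is semialgebraic over $\mathbb Q$ in $(\pi,u,k)$. For fixed $\pi$ and $k$, the pairs $(y,u)\in A\times V_l$ that meet its requirement form an open set. As $A$ is compact, condition (2) defines a relatively open subset of $V_l$. Rational points are dense in $V_l$, so allowing real $u\in V_l$ does not change $\mathcal K$. The Tarski–Seidenberg theorem completes the proof. $\square$

*Remark 4.1.* Formula (4.5) fails without subanalyticity. Take $A=[-1/3,1/3]$, $M=\{0\}$, $\Lambda=\mathbb R$ and
$$
f(x)=-x^2\ln\ln(1/|x|),\quad f(0)=0,\qquad F(x,\lambda,c)=f(x)+\lambda x+cx^2/2.
$$
Then (3.1) holds with $L=F$ and $m=0$. If $F(x,0,c)<0$, then $|x|<\exp(-e^{c/2})$. Since $f(x)\ge-|x|$, the left-hand side of (4.5) is $+\infty$. On the other hand, for each $b$ and all small $x\neq0$, the sum $F(x,\lambda,b)+F(-x,\lambda,b)$ is negative and independent of $\lambda$. So every arc has $\omega(0)=0$, and the right-hand side is $0$.

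## 5. APPLICATIONS OF THE LOCALIZATION PRINCIPLE

### 5.1. Example I: the exponential augmented Lagrangian

Let $A$ be compact and subanalytic. Let $f,g_1,\dots,g_m\colon A\to\mathbb R$, $m\geq1$, and $h\colon A\to\mathbb R^\ell$ be continuous and subanalytic, and let $M=\{x\in A\mid g_j(x)\le0\ (j\in J),\ h(x)=0\}$. For $\lambda=(\mu,\nu)$ put
$$
\mathcal L(x,\lambda,c)=f(x)+\sum_{j=1}^m\mu_j\psi_c(g_j(x))+\langle\nu,h(x)\rangle+\frac c2\|h(x)\|^2,\qquad\psi_c(u)=\frac{e^{cu}-1}{c}.
$$
The standard choice $\Lambda=\mathbb R^m_+\times\mathbb R^\ell$ satisfies (2.1). With the next example in mind, we allow $\Lambda$ to be any closed convex subanalytic subset of $\mathbb R^m_+\times\mathbb R^\ell$ that contains a point $\lambda_0$ with all $\mu_j>0$.

**Lemma 5.1.** *The function $\mathcal L$ is of exponential type. Moreover, the restriction $\|\lambda\|\le c^3$ does not affect $\gamma(c)$ for large $c$ if*
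$$
0\in\operatorname{int}\operatorname{conv}\{h(x)\mid x\in A,\ g_j(x)<0\ \ \forall j\in J\}\quad\text{in }\mathbb R^\ell.\tag{5.1}
$$

For $\ell=0$, condition (5.1) is Slater's condition.

*Proof.* We use a quadratically extrapolated hyperbolic barrier, in the spirit of [22]:
$$
q_b(u)=\frac{u}{1-bu}\quad(u\le0),\qquad q_b(u)=u+bu^2\quad(u\ge0).
$$
It is nondecreasing in $b$. Define $L(x,\lambda,b)$ by replacing $\psi_b$ with $q_b$ in $\mathcal L(x,\lambda,b)$. Taylor's formula and the inequalities $\frac{2-s}{2+s}\le e^{-s}\le\frac1{1+s}$ for $s\ge0$ give
$$
q_{c/2}\le\psi_c\ \text{ on }\mathbb R,\qquad\psi_c\le q_b\ \text{ on }(-\infty,r]\ \text{ if }r\ge0\text{ and }b\ge ce^{cr}.\tag{5.2}
$$
Let $c\ge4$. For $u\le1/c$, (5.2) gives $q_{c/4}(u)\le\psi_c(u)\le q_{4c}(u)$. For $u>1/c$, we have $\psi_c(u)\le e^{cu}$ and $q_{4c}(u)\ge0$. Since $e^{-s}(1+s+s^2/2)$ is decreasing, for such $u$ we also have
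$$
\psi_c(u)-q_{c/2}(u)\ge\Big(1-\frac5{2e}\Big)\frac{e^{cu}}c\ge c^{-4}e^{cu}.
$$
Thus (3.1) holds with $C=4$.

Under (5.1), finitely many of the points $x$ in that condition suffice for it to hold. For each $\lambda$, evaluate $\mathcal L$ at the one that minimizes $\langle\nu,h(x)\rangle$. This gives $K,\delta>0$ such that $\Theta(\lambda,c)\le Kc-\delta\|\lambda\|/c$ for all $\lambda$ and $c\ge1$. If $\|\lambda\|>c^3$ and $c$ is large, this is less than $\Theta(\lambda_0,1)\le\Theta(\lambda_0,c)$. $\square$

So Theorem 4.1 applies to $\mathcal L$. Theorem 4.2 applies whenever the problem and $\Lambda$ are semialgebraic with algebraic coefficients.

We now estimate the supremum in (4.5). An arc with positive indices has $\omega\ge1$ on $\Omega_*$, because $J(y)=\emptyset$ there. Its limit as $t\to0$ then belongs to $\Lambda_{loc}$. Hence $\kappa=0$ if $\Lambda_{loc}=\emptyset$.

Suppose that $\Lambda_{loc}\ne\emptyset$. For large $b$ and $t\ge0$, let $K_b(t)$ be the set of $\lambda\in\Lambda$ with $\|\lambda\|\le b$ such that
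$$
\mathcal L(x,\lambda,b)\ge f_*-t\quad\text{for all }x\in A\text{ with }\operatorname{dist}(x,\Omega_*)\le1/b.
$$
This set is compact and convex, and it is nonempty because $\Omega_*$ is compact. Put $m_j(b,t)=\max\{\mu_j\mid\lambda\in K_b(t)\}$. For fixed $b$ these objects are subanalytic, since the exponential is evaluated only on a compact interval.

**Lemma 5.2.** *Let $\Lambda_{loc}\neq\emptyset$. There are rational numbers $\theta_j\in[0,1]$ such that $\operatorname{ord}m_j(b,\cdot)=\theta_j$ for all large $b$. One has $\theta_j=0$ if and only if $\mu_j>0$ for some $\lambda\in\Lambda_{loc}$. If $g_j(x_*)<0$ for some $x_*\in\Omega_*$, then $\theta_j=1$.*

*Proof.* Define $\widetilde m_j$ in the same way as $m_j$, with $L$ in place of $\mathcal L$. It is subanalytic in $(b,t)$. By (S3), $\operatorname{ord}\widetilde m_j(b,\cdot)$ takes finitely many values. It is nonincreasing in $b$, so it equals a constant $\theta_j$ for large $b$. By (5.2),
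$$
\widetilde m_j(b/2,t)\le m_j(b,t)\le\widetilde m_j(be^{b\bar g},t),
$$
so $m_j(b,\cdot)$ has the same order.

Since $m_j\le b$, we have $\theta_j\ge0$. For $\lambda_*\in\Lambda_{loc}$ and large $b$, the point $(1-t)\lambda_*+t\lambda_0$ lies in $K_b(Kt)$ for some $K$ and all $t\in[0,1]$. Hence $\theta_j\le1$. By compactness, $m_j(b,t)\to m_j(b,0)$ as $t\to0$, which proves the second claim. For the last one, evaluation at $x_*$ gives $\mu_j|\psi_b(g_j(x_*))|\le t$ on $K_b(t)$. $\square$

With the conventions of Definition 3.2, put
$$
w(y)=\max_{j\in J(y)}\frac{g_j(y)}{\theta_j}.
$$

**Theorem 5.1.** *In the setting of this subsection, let $\Lambda_{loc}\ne\emptyset$. Then*
$$
\inf\{w(y)\mid y\in A\setminus\Omega_*,\ h(y)=0,\ f(y)\le f_*\}\ \le\ \kappa\ \le\ \inf\{w(y)\mid y\in A,\ h(y)=0,\ f(y)<f_*\}.\tag{5.3}
$$
*Both inequalities are equalities if the relaxed problem*
$$
\min f(x)\quad\text{subject to}\quad x\in A,\quad h(x)=0,\quad g_j(x)\le0\ \text{ whenever }\theta_j=0
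$$
*has no local minimizer outside $\Omega_*$ with value exactly $f_*$.*

*Proof.* Fix a large $b$. For each $j$ choose an arc in $K_b(t)$ that attains $m_j(b,t)$, and take the mean of these $m$ arcs. By convexity, the mean has $\omega\ge1$ on $\Omega_*$ and $v_j=\theta_j$ for all $j$. For bounded multipliers,
$$
\mathcal L(x,\lambda,c)\ge f(x)+\tfrac c4\|h(x)\|^2-O(1/c).
$$
So $\omega(y)=+\infty$ if $f(y)>f_*$ or $h(y)\ne0$. At the remaining points outside $\Omega_*$, the index is at least $w(y)$. Theorem 4.1 gives the lower bound.

Now take any arc with positive indices. Then $\omega\ge1$ on the compact set $\Omega_*$. So for each $r\in(0,1)$ there are $K$ and a large $b$ with $\lambda(t)\in K_b(Kt^r)$ for small $t$. Thus $v_j\ge r\theta_j$, and hence $v_j\ge\theta_j$.

Let $h(y)=0$, $f(y)<f_*$ and $w(y)<+\infty$. Then $v_j>0$ for all $j\in J(y)$, so for every $b$,
$$
\limsup_{t\to0}\mathcal L(y,\lambda(t),b)\le f(y)<f_*.
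$$
Hence $\omega(y)=0$, and the index at $y$ is at most $w(y)$. This proves the upper bound.

Finally, on $\{y\in A\mid h(y)=0\}$ the function $w$ is finite exactly on the feasible set of the relaxed problem, and it is continuous there. Under the last assumption, each point of that set outside $\Omega_*$ with $f=f_*$ is a limit of points of that set with $f<f_*$. So the two infima coincide. $\square$

Under the classical second order conditions, the numbers $\theta_j$ are explicit.

**Proposition 5.1.** *Let $\Lambda=\mathbb R^m_+\times\mathbb R^\ell$ and $\Omega_*=\{x_*\}$. Suppose that $A$ contains a ball around $x_*$, that the data are $C^2$ near $x_*$, and that the gradients of the equality and active inequality constraints at $x_*$ are linearly independent. Let $\lambda_*=(\mu_*,\nu_*)$ be the Lagrange multiplier. Suppose that the Hessian of the classical Lagrangian is positive definite on the common kernel of $Dh(x_*)$ and those $Dg_j(x_*)$ with $\mu_{*j}>0$. Then $\lambda_*\in\Lambda_{loc}$, and*
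$$
\theta_j=0\ \text{ if }\mu_{*j}>0,\qquad\theta_j=\tfrac12\ \text{ if }\mu_{*j}=g_j(x_*)=0,\qquad\theta_j=1\ \text{ if }g_j(x_*)<0.
$$

*Proof.* The gradient of $\mathcal L(\cdot,\lambda_*,b)$ vanishes at $x_*$. Its Hessian there is that of the classical Lagrangian plus $b\,Dh^TDh+b\sum_j\mu_{*j}Dg_j^TDg_j$. By the Finsler–Debreu lemma, it is positive definite for large $b$. So $\mathcal L(x,\lambda_*,b)\ge f_*+\delta\|x-x_*\|^2$ near $x_*$ for some $\delta>0$. By Lemma 5.2, only the middle case remains.

Raising $\mu_j$ from $0$ to $\tau$ adds the term $\tau\psi_b(g_j(x))\ge\tau g_j(x)\ge-K\tau\|x-x_*\|$. The local minimum drops by $O(\tau^2)$, so $\theta_j\le1/2$.

Conversely, there is a smooth curve $x(\tau)$ with $x(0)=x_*$ on which $g_j=-\tau$, while $h$ and the other active constraints vanish. On this curve $f$ equals the classical Lagrangian, so $f(x(\tau))=f_*+O(\tau^2)$. For $\lambda\in K_b(t)$ and small $\tau>0$, it follows that $-t\le K\tau^2-\mu_j\tau/2$. Taking $\tau=\sqrt t$ gives $\theta_j\ge1/2$. $\square$

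*Remark 5.1.* Under these conditions, the violation of a weakly active constraint counts twice in (5.3). Other factors occur at degenerate solutions. Let $A=[-1,2]$, $f(x)=x^{2n}(1-x)$, $g_1(x)=x$ and $\Lambda=\mathbb R_+$. For small $\mu$, the minimum of $\mathcal L(\cdot,\mu,b)$ near $0$ is of order $-\mu^{2n/(2n-1)}$. So $\theta_1=1-\frac1{2n}$, and Theorem 5.1 gives $\kappa=\frac{2n}{2n-1}$.

### 5.2. Example II: a nonlinear augmented Lagrangian for constrained minimax problems

Let $f=\max_{j\in J}f_j$ and $M=\{x\mid h(x)=0\}$, where $A$ is closed and $f_j$, $h$ are continuous. Let $\Lambda=S\times\mathbb R^\ell$, where $S$ is the standard simplex. The Lagrangian introduced in [6], following [23], is
$$
\mathcal N(x,\alpha,\nu,c)=\frac1c\ln\Big(\sum_{j=1}^m\alpha_je^{cf_j(x)}\Big)+\langle\nu,h(x)\rangle+\frac c2\|h(x)\|^2.
$$
It is nondecreasing in $c$ [6, Lemma 5.4] and satisfies (2.1).

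Put $f_\alpha=\max\{f_j\mid\alpha_j>0\}$. As $c\to+\infty$, the function $\mathcal N$ tends to $f_\alpha$ on $\Omega$ and to $+\infty$ elsewhere. Thus Proposition 3.1 applies with $Z(\alpha,\nu)=\{y\in\Omega\mid f_\alpha(y)\le f_*\}$. It gives a condition for a global saddle point that is both necessary and sufficient, whereas the necessary and the sufficient conditions in [6, Theorem 5.3] differ.

Now let $A$ be compact, and let $A$, $f_j$ and $h$ be subanalytic. Choose rationals $z_-<z_+$ such that $[z_-,z_+]$ contains all values of the $f_j$ on $A$. As in [6], consider the problem
$$
\min z\quad\text{subject to}\quad f_j(x)-z\le0\ \ (j\in J),\quad h(x)=0,\quad(x,z)\in A\times[z_-,z_+].\tag{5.4}
$$
Let $\mathcal L$ be its exponential Lagrangian, with the same set $\Lambda$.

**Theorem 5.2.** *Let $A$ be compact and subanalytic, and let $f_j$ and $h$ be continuous and subanalytic. Then the exponent $\kappa$ of the gap* (3.2) *of $\mathcal N$ exists and is given by* (4.5) *for problem* (5.4). *It is algebraic or $+\infty$ if the data are semialgebraic with algebraic coefficients.*

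*Suppose in addition that, for some $(\alpha_*,\nu_*)\in\Lambda$,*

(1) *$(x_*,\alpha_*,\nu_*)$ is a local saddle point of $\mathcal N$ for every $x_*\in\Omega_*$;*

(2) *each $f_j$ with $\alpha_{*j}=0$ is less than $f_*$ at some point of $\Omega_*$;*

(3) *$f_{\alpha_*}$ has no local minimizer on $\Omega$ that lies outside $\Omega_*$ and has value $f_*$.*

*Then*
$$
\kappa=\inf\{f(x)-f_*\mid x\in\Omega,\ f_{\alpha_*}(x)<f_*\}.\tag{5.5}
$$

*Proof.* The minimum of $\mathcal L$ in $z$ is attained at $z=c^{-1}\ln\sum_j\alpha_je^{cf_j(x)}\in[z_-,z_+]$, and it equals $\mathcal N$. So the two dual functions coincide. The first two claims follow from Lemma 5.1 and Theorems 4.1 and 4.2.

By (1) and the inequality $\mathcal L\ge\mathcal N$, the pair $(\alpha_*,\nu_*)$ belongs to $\Lambda_{loc}$ for (5.4). By Lemma 5.2 and (2), $\theta_j=0$ if $\alpha_{*j}>0$, and $\theta_j=1$ otherwise. The same lemma shows that $f_{\alpha_*}=f_*$ on $\Omega_*$.

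Hence $w(x,z)=(f(x)-z)_+$ if $f_{\alpha_*}(x)\le z$, and $w(x,z)=+\infty$ otherwise. The upper bound in (5.3) is therefore the right-hand side of (5.5). The lower bound is
$$
\inf\{f(x)-f_*\mid x\in\Omega\setminus\Omega_*,\ f_{\alpha_*}(x)\le f_*\}.
$$
By (3) and continuity, the two bounds are equal. $\square$

The points $x$ in (5.5) are the obstructions to a global saddle point identified in [6, Lemma 5.6]. Under (1)–(3), the exponent of the gap is the infimum of their suboptimalities in the original problem.

*Remark 5.2.* Without assumption (3), both inequalities in (5.3) can be strict, and the full formula (4.5) is needed. Let $a,a'>0$, let there be no equality constraints, and let $A=\{x_*,y,y'\}$. Suppose that $(f_1,f_2,f_3)$ takes the values
$$
(0,0,-1),\qquad(0,-1,a),\qquad(-1,a',-1)
$$
at these three points. Then $\theta=(0,0,1)$, and the bounds in (5.3) are $a$ and $+\infty$.

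Put $\rho=1-e^{-c}$. Then $1-e^{-c\gamma(c)}$ is the least $\eta$ for which some $\alpha\in S$ satisfies
$$
\rho\alpha_3\le\eta,\qquad\rho\alpha_2\le\eta+(e^{ca}-1)\alpha_3,\qquad\rho(1-\alpha_2)\le\eta+(e^{ca'}-1)\alpha_2.
$$
This least value is $(1+o(1))e^{-c(a+a')}$, so $\kappa=a+a'$.

The supremum in (4.5) is attained by the arc with $\alpha_2=t^\beta$ and $\alpha_3=t$ when $\beta=a'/(a+a')$ is rational. Its indices at $(y,0)$ and $(y',0)$ are $a/(1-\beta)$ and $a'/\beta$.

Taking $a=a'$ shows that every positive algebraic number occurs in Theorem 4.2. The multiplier $\alpha_*=(\frac12,\frac12,0)$ also shows that the necessary conditions of [6, Theorem 5.3] are not sufficient.

## 6. CONCLUSIONS

For merit functions of exponential type on compact subanalytic sets, local data along arcs of multipliers determine the exact exponential rate of the duality gap (3.2). No penalty-like property is needed, and the criterion for a global saddle point is the case of an infinite rate. A finite rate is algebraic for semialgebraic data with algebraic coefficients. The general formula covers all degenerate problems in this class, while the closed forms of Section 5 need the additional assumptions stated there. Our method uses finitely many scalar exponential terms, and we have not treated Lagrangians built from the matrix exponential.
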